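# Causal Hadamard well-posedness of convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector optimization problem is approximated by a sequence of problems. We ask whether an exactly efficient value of each approximation can be chosen, without knowledge of the later ones, so that the chosen values form a path of finite length. We prove that this is possible for Γ_C-convergent sequences of bounded, lower semicontinuous, convex objectives on a compact convex set, provided that they increase up to summable errors. We also determine how the length grows with the number $m$ of objectives. For the Pareto order and decreasing sequences of compact convex outcome sets in the unit ball, the optimal worst-case length of a deterministic rule is $2^{\Theta(m)}$. For randomized rules and sequences fixed in advance, the optimal worst-case expected length is $m^{\Theta(1)}$.

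**Keywords** Vector optimization · Hadamard well-posedness · Γ_C-convergence · Efficient points · Convex body chasing

## 1 Introduction

Tykhonov well-posedness concerns the minimizing sequences of one problem, while Hadamard well-posedness concerns the solutions of nearby problems. For vector problems, Huang [13] and Lucchetti and Miglierina [16] studied the set convergence of efficient points, and Bednarczuk [4] obtained Hölder estimates under growth conditions. Oppezzi and Rossi [17] introduced Γ_C-convergence. Li and Zhang [14] used it to define Hadamard well-posedness *with respect to a sequence* $\{f_n\}$. For a continuous limit, they showed by scalarization that cluster points of weakly efficient solutions are weakly efficient, and that cluster points of efficient solutions are efficient up to every positive tolerance. Peng et al. [18] treated perturbed constraints.

These results do not say which of the many solutions of the $n$-th problem should be adopted. That choice has to be made before the next problem is known. The basic case is that of relaxations which become tighter, as in penalty methods and in Benson's outer approximation method [5]. Even there, a fixed scalarization can oscillate forever. Estimates in the Hausdorff distance do not control the total movement either, because the distances between consecutive nested convex sets need not be summable [2, 6].

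One special case has been studied intensively. If all outcome sets lie in a hyperplane with a strictly positive normal, then every outcome is efficient, and we obtain the nested case of the convex body chasing problem of Friedman and Linial [9]. Bansal et al. [3] and Argue et al. [1] gave bounds for this case. Bubeck et al. [7] showed that the Steiner point travels a distance linear in the dimension, and Sellke [21] extended their method to sets that are not nested. Randomization is of no use there, since a random point can be replaced by its mean. Efficient sets, in contrast, are in general neither convex nor nested.

In this paper, we solve the problem for convex vector problems with an arbitrary closed convex pointed solid cone in $\mathbb R^m$. There are three main results.

- A deterministic rule follows properly efficient values along a path of length at most $2^{O(m)}$, up to factors measuring the cone and the size of the data.
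- Exponential growth is unavoidable. Every deterministic rule can be forced to travel $(4/3)^m$, up to such factors and a polynomial in $m$, even if it only has to choose weakly efficient solutions.
- A randomized rule replaces $2^{O(m)}$ by $O(m^{10})$, in expectation, for every sequence fixed in advance.

The upper bounds also apply to sequences that are not monotone. Only the successive *expansions* of the upper images are then added to the size of the data. As a consequence, we obtain a form of Hadamard well-posedness in which the whole sequence of values converges and the limit is exactly efficient.

Several ideas come from earlier work. Recursion on slices appears in [3], and centroids combined with a separation of thin and thick directions appear in [1]. Keeping an exponentially weighted sample until it is cut off is the shrinking dartboard method of Geulen et al. [10]. Our lower bound starts from the familiar device of charging the expert whom a deterministic learner currently follows, cf. [15]. The additional difficulty is that exact efficiency is a condition at all scales. We meet it with at most $m-1$ levels of recursion. A constant factor per dimension is necessarily lost by deterministic rules, while randomization reduces the factor per level to $1+O(1/m)$.

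In Sect. 2, we define causal Hadamard well-posedness and give examples. In Sect. 3, we prove upper and lower bounds for sequences of scalar convex functions. In Sect. 4, we derive the results for vector problems.

## 2 Preliminaries and notations

Let $m\ge2$ and $d=m-1$. The space $\mathbb R^m$ is ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\neq\emptyset$. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. For a subspace $F$, the orthogonal projection onto $F$ is $\Pi_F$, and $B_F=B\cap F$. Fix unit vectors $q\in\operatorname{int}C$ and $\ell$, and a number $\eta\in(0,1/2]$, such that
$$\ell\cdot c\ge2\eta|c|,\qquad\forall c\in C. \tag{1}$$
For $C=\mathbb R^m_+$, one can take $q=\ell=(1,\dots,1)/\sqrt m$ and $\eta=1/(2\sqrt m)$.

Consider the problem
$$(S,f):\quad\min_{x\in S}f(x),$$
where $S$ is a nonempty subset of a normed space and $f:S\to\mathbb R^m$. A point $y$ of a set $A$ is efficient if $A\cap(y-C)=\{y\}$, and weakly efficient if $A\cap(y-\operatorname{int}C)=\emptyset$. A solution $x$ is (weakly) efficient if $f(x)$ has this property in $f(S)$.

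**Definition 2.1** [17] We write $f_n\xrightarrow{\Gamma_C}f$ if, for all $x\in S$ and $\varepsilon>0$:

(i) every neighborhood of $x$ contains, for all large $n$, a point $x_n$ with $f_n(x_n)\le f(x)+\varepsilon q$;

(ii) there is a neighborhood of $x$ on which $f_n\ge f(x)-\varepsilon q$ for all large $n$.

Let $\mathcal A$ be the family of closed convex sets $A=K+C$ with $K$ nonempty and bounded. Let $D(A)$ be the infimum of the diameters of such sets $K$. Put $\operatorname{val}A=\min_{a\in A}\ell\cdot a$ and
$$\operatorname{PMin}A=\{y\in A:\ \ell\cdot(a-y)+\eta|a-y|\ge0,\ \forall a\in A\}.$$
By (1), the points of $\operatorname{PMin}A$ lie in $K$ and are efficient. They are properly efficient in the sense of Henig [12], since they are efficient for the larger cone $\{c:\ell\cdot c\ge\frac32\eta|c|\}$.

We call $(S,f)$ a *regular convex problem* if $S$ is compact and convex, and $f$ is bounded, $C$-convex and strongly lower $C$-semicontinuous. The last condition means that $f\ge f(x)-\varepsilon q$ near $x$, for all $x$ and $\varepsilon>0$. The upper image $f(S)+C$ of such a problem belongs to $\mathcal A$.

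**Definition 2.2** A *causal rule* assigns a point to each member of a sequence of problems, sets or functions, using only that member and the preceding ones. A *randomized* causal rule may also use random numbers. In that case the sequence is fixed in advance, but is not disclosed to the rule.

**Definition 2.3** A class of Γ_C-convergent sequences on $S$ is *causally Hadamard well-posed* if one deterministic causal rule has the following properties for every sequence $f_n\xrightarrow{\Gamma_C}f$ in the class:

(i) the chosen point $x_n$ is an efficient solution of $(S,f_n)$;

(ii) $\sum_n|f_n(x_n)-f_{n-1}(x_{n-1})|<\infty$;

(iii) every cluster point $\bar x$ of $\{x_n\}$ is an efficient solution of $(S,f)$, and $f(\bar x)=\lim_nf_n(x_n)$.

**Example 2.1** (i) Let $C=\mathbb R^3_+$, $S=[-1,1]$ and
$$f_n(x)=\bigl(x,\ -x,\ 3-2^{-n}(1+(-1)^nx/3)\bigr).$$
These affine maps increase and converge uniformly. Both the sum and the maximum of the components are minimized only at $x=(-1)^n$. Thus neither scalarization yields convergent values.

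(ii) Convexity is needed for a deterministic bound. Let $m\ge3$, and let the first outcome set be an $n\times n$ grid of mesh $1/n$ in $\ell^\perp$. All its points are efficient. Deleting the chosen point at each step forces a length of at least $(n^2-1)/n$.

The following standard argument shows that the difficulty lies entirely in causality.

**Proposition 2.1** *If $A_0\supset\dots\supset A_N$ belong to $\mathcal A$, then there are $y_n\in\operatorname{PMin}A_n$ with $\sum_n|y_n-y_{n-1}|\le(\operatorname{val}A_N-\operatorname{val}A_0)/\eta$.*

*Proof* Let $y_N$ minimize $\ell$ on $A_N$. Given $y_n\in A_{n-1}$, Ekeland's principle [8] gives $y_{n-1}\in\operatorname{PMin}A_{n-1}$ with $\eta|y_n-y_{n-1}|\le\ell\cdot(y_n-y_{n-1})$. Add these inequalities. □

We shall use four classical facts, see [11, 20].

**Lemma 2.1** *Let $Q\subset\mathbb R^k$ be compact and convex, with nonempty interior.*

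(i) *(John) There are a point $z$ and a centered ellipsoid $\mathcal E$ with $z+\mathcal E\subset Q\subset z+k\mathcal E$.*

(ii) *(Grünbaum) A half-space containing the centroid of $Q$ contains at least the fraction $1/e$ of its volume.*

(iii) *If $Q$ has width $w$ in some direction, then a slab of thickness $\sigma$ in that direction contains at most the fraction $k\sigma/w$ of its volume.*

(iv) *For $a\ge0$, the quantity $\operatorname{vol}(X+aB)-\operatorname{vol}X$ is nondecreasing in the compact convex set $X$.*

Here (iii) follows by placing two cones over a cross-section, and (iv) follows from the Steiner formula.

## 3 Causal choices for increasing sequences of scalar functions

Let $E$ be a Euclidean space of dimension $k\le d$. Let $\mathcal U(E)$ be the set of proper lower semicontinuous convex functions $u$ on $E$ for which $u-|\cdot|$ is bounded below. Affine subspaces are identified with Euclidean spaces by translation.

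Fix $s\in(0,1)$, to be chosen in terms of $d$. For $u\in\mathcal U(E)$ with $\mu=\min u$, define
$$T(u)=\max_{x,x'}\bigl\{s|x-x'|-(u(x)-\mu)-(u(x')-\mu)\bigr\}\in[0,\infty).$$
We call $p$ *good for $u$* if
$$u(p)\le\mu+T(u)\quad\text{and}\quad\partial u(p)\cap2kB\ne\emptyset .$$
Every minimizer is good.

**Lemma 3.1** *Let $x^*$ minimize $u\in\mathcal U(E)$. Then $u(x)-\mu\ge s|x-x^*|-T(u)$ for all $x$. If $0<t\le T(u)/2$, then $\{u\le\mu+t\}$ contains a segment of length $t/s$.*

*Proof* For the first claim, take $x'=x^*$ in the definition of $T$. By the triangle inequality, some $x$ satisfies $s|x-x^*|-(u(x)-\mu)\ge T(u)/2$. Hence $|x-x^*|\ge t/s$ and $u(x)-\mu\le s|x-x^*|$. By convexity, $u\le\mu+t$ on the initial part of $[x^*,x]$ of length $t/s$. □

The next lemma reduces the dimension.

**Lemma 3.2** *Let $u\in\mathcal U(E)$ and $\mu=\min u$. Let $F\ne\{0\}$ be a subspace, $H=b+F^\perp$, and $w=u|_H+\psi$, where $\psi\ge0$ is convex and $1$-Lipschitz on $H$. Suppose that $0<h\le R\le h/s$ and:*

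(a) *$\min w\le\mu+h$;*

(b) *$|x-b|\le\bigl(1+(w(x)-\mu)/h\bigr)R$ for all $x\in H$;*

(c) *for every unit vector $v\in F$ there is $x_v$ with*
$$u(x_v)\le\mu+h,\qquad v\cdot(x_v-b)\ge15dR,\qquad|\Pi_{F^\perp}(x_v-b)|\le R .$$

*Then $w\in\mathcal U(H)$ and $T(w)\le4sR$. If also $5h\le T(u)$, then every point that is good for $w$ is good for $u$.*

*Proof* By (a), $w$ is proper, so $w\in\mathcal U(H)$. Conditions (a) and (b) give $s|x-b|\le2sR+w(x)-\min w$. Hence $T(w)\le4sR\le4h$.

Let $p$ be good for $w$. Then $u(p)\le w(p)\le\mu+5h$, and $|p-b|\le6R$ by (b). By the sum rule, $u|_H$ has a subgradient $\zeta'\in F^\perp$ at $p$ with $|\zeta'|\le2(k-1)+1$.

By (c), the origin is interior to $\Pi_F(\operatorname{dom}u-b)$ in $F$. Thus $H$ meets the relative interior of $\operatorname{dom}u$. The sum rule for $u$ and the indicator of $H$ [19, Theorem 23.8] now gives $\zeta'+\sigma v\in\partial u(p)$, for some $\sigma\ge0$ and some unit vector $v\in F$. Testing at $x_v$, we get
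$$h\ge u(x_v)-u(p)\ge15dR\sigma-7R|\zeta'|\ge15dR\sigma-14dR .$$
So $\sigma\le1$, and $|\zeta'+\sigma v|\le2k$. □

Both upper bounds use the following scheme. Let $u_0\le u_1\le\cdots$ belong to $\mathcal U(E)$, and write $\mu_n=\min u_n$, $T_n=T(u_n)$.

Divide time into consecutive *phases*. The phase starting at time $a$ lasts as long as $T_a/2\le T_n\le2T_a$. If $T_a=0$, we choose a minimizer of $u_n$ throughout the phase. Otherwise we put
$$t=\gamma T_a,$$
where $\gamma$ is a second parameter, and divide the phase into consecutive *epochs*.

In each epoch, $H$ and $\psi$ are fixed, and all hypotheses of Lemma 3.2 hold for every $u_n$. We start afresh the rule for dimension $\dim H$ and apply it to the increasing sequence $w_n=u_n|_H+\psi$. The resulting points $p_n$ are good for $u_n$.

For the analysis only, fix a horizon $N$, truncate phases and epochs at $N$, and put
$$\Theta=T_0+\mu_N-\mu_0 .$$

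**Lemma 3.3** *The sum of $T_a$ over all phases is at most $10\Theta$. The steps $p_{n-1}\to p_n$ that do not lie inside an epoch have total length at most*
$$\frac1s\Bigl(51\Theta+\frac6\gamma\sum_{\text{epochs}}t\Bigr). \tag{2}$$

*Proof* By the definition of $T$, the sequence $T_n-2\mu_n$ is nonincreasing. So $T_n\le2\Theta$, and the total variation of $T_n$ is at most $4\Theta$. Each phase except the last accounts for a variation of at least $T_a/2$. This proves the first claim.

Apply the definition of $T_{n-1}$ to the good points $p_{n-1}$ and $p_n$. Since $u_{n-1}\le u_n$,
$$s|p_n-p_{n-1}|\le2T_{n-1}+T_n+\mu_n-\mu_{n-1}.$$
Inside a phase, $2T_{n-1}+T_n\le6T_a$. Between phases starting at $a$ and $a'$, it is at most $4T_a+T_{a'}$. Summation gives (2). □

From now on, $c$ in a bound denotes a positive absolute constant.

**Theorem 3.1** *For a suitable $s=s(d)$, a randomized causal rule chooses good points $p_n$ for every nondecreasing sequence in $\mathcal U(\mathbb R^d)$, with*
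$$\mathbb E\sum_{n=1}^N|p_n-p_{n-1}|\le c\,d^9\,\Theta,\qquad\forall N .$$

*Proof* Put $M=100d$, $s=M^{-5}$, $\gamma=M^{-3}$ and $\beta=M^{-2}$. By induction on $k\le d$, we construct a rule with expected length at most $\Lambda_k\Theta$. We have $\Lambda_0=0$.

Let $k\ge1$, and consider a phase with $T_a>0$. Put $h=Mt$ and $r=16dh$. Define
$$\bar u_n(b)=\min_x\{u_n(x)+|x-b|\},\qquad G_n=\{(b,\tau):\tau\ge\bar u_n(b)\}.$$
The sets $G_n$ are convex and decreasing. Let $\nu$ be the measure $e^{-\tau/t}\,db\,d\tau$, and let $Z_n=\nu(G_n)=t\int e^{-\bar u_n/t}$.

Let $x_n^*$ minimize $u_n$. Then $\bar u_n-\mu_n\le|\cdot-x_n^*|$. Since $t\le T_a$, Lemma 3.1 gives $(\bar u_a-\mu_a)/t\ge s|\cdot-x_a^*|/T_a-1$. Integrating these two estimates, we obtain
$$\log\frac{Z_a}{Z_n}\le\frac{\mu_n-\mu_a}t+1+d\log\frac1{s\gamma}. \tag{3}$$

(I) *A survival estimate.* Suppose that an epoch starts at time $i$. By Lemma 3.1, $G_i$ contains a horizontal segment $I$ of length $t/s$ at height $\mu_i+t$. Let $v$ be its unit direction. For $n\ge i$, put
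$$W_n=\{(b,\tau):\ (b+rv,\tau)\in G_n,\ (b-rv,\tau)\in G_n,\ \tau\le\mu_i+h\}.$$
We claim that
$$\nu(W_n)\ge Z_n-\beta Z_i. \tag{4}$$

The homothety with center $(x_i^*,\mu_i)$ and ratio $1/2$ maps $G_i$ into itself. Hence $\int_{G_i}e^{(\tau-\mu_i)/2t}\,d\nu\le2^{k+1}Z_i$. So the part of $G_i$ above height $\mu_i+h$ has measure at most $2^{d+1}e^{-M/2}Z_i\le\beta Z_i/2$.

Let $G'$ be the projection of $G_i$ along $v$, and let $Z'$ be its $k$-dimensional measure with weight $e^{-\tau/t}$. For $\theta=1/(k+1)$, we have $(1-\theta)G_i+\theta I\subset G_i$. All chords of the smaller set in direction $v$ have length at least $\theta t/s$. Since $\tau\ge\mu_i$ on $G'$, its projection has weighted measure at least $(1-\theta)^ke^{-\theta}Z'\ge Z'/5$. Therefore $Z'\le10dsZ_i/t$.

Removing length $r$ from both ends of every chord of $G_n$ in direction $v$ thus removes measure at most
$$2rZ'\le320d^2MsZ_i\le\beta Z_i/2.$$
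This proves (4).

(II) *The rule.* Draw $(b,\tau)$ from the normalized restriction of $\nu$ to $W_i$. The epoch lasts, within the phase, as long as $(b,\tau)\in W_n$. Put $F=\mathbb Rv$, $H=b+v^\perp$, $\psi=|\cdot-b|$ and $R=h$. All draws use fresh randomness, and ties in the other choices are broken lexicographically.

We check the hypotheses of Lemma 3.2. Condition (b) is clear, and $5h\le T_a/2\le T_n$. During the epoch there are points $x_\pm$ with
$$u_n(x_\pm)+|x_\pm-(b\pm rv)|\le\tau\le\mu_n+h .$$
They lie within $h$ of $b\pm rv$, which gives (c). Some convex combination $x$ of them lies in $H$ and satisfies $u_n(x)+|x-b-\lambda v|\le\tau$ for some real $\lambda$. Since $x-b\perp v$, we get $w_n(x)\le\tau$. This gives (a).

Also $\min w_i\ge\bar u_i(b)$. Given $(b,\tau)$, the epoch and the sequence $w_n$ are determined. By induction, the conditional expected length inside the epoch is at most $\Lambda_{k-1}(\tau-\bar u_i(b)+4sh)$.

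Under the normalized restriction of $\nu$ to $G_i$, the variable $\tau-\bar u_i(b)$ is exponential with mean $t$. By (4) with $n=i$, the expected length inside the epoch is therefore at most
$$\Lambda_{k-1}\Bigl(\frac t{1-\beta}+4sh\Bigr)\le\Lambda_{k-1}\Bigl(1+\frac1M\Bigr)t. \tag{5}$$

(III) *The number of epochs.* Let $a^+$ be the last time of the phase; it depends only on the sequence $\{u_n\}$. For an epoch starting at $i$, put $X=\log(Z_i/Z_j)$ if the next epoch starts at $j\le a^+$. Otherwise put $X=\infty$.

Given $z\ge0$, apply (4) at the last $n\le a^+$ with $\log(Z_i/Z_n)\le z$. This gives $\mathbb P(X>z)\ge e^{-z}-\beta$, conditionally on the past. With $z_0=\log(1/\beta)$, it follows that
$$\mathbb E\min\{X,z_0\}\ge1-\beta-\beta z_0\ge1-1/M .$$
The sum of $\min\{X,z_0\}$ over the epochs of the phase is at most $\log(Z_a/Z_{a^+})+z_0$. Take expectations, multiply by $t$, and sum over the phases. By (3) and Lemma 3.3,
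$$\mathbb E\sum_{\text{epochs}}t\le\frac{1+10\gamma(1+z_0+8d\log M)}{1-1/M}\,\Theta\le\frac{1+1/M}{1-1/M}\,\Theta. \tag{6}$$
By (2), (5) and (6), we may take $\Lambda_k=(1+1/d)\Lambda_{k-1}+13M^8$. Hence $\Lambda_d\le13e\,dM^8$. □

A deterministic rule that lost a factor of order $d$ at each level would give only $d^{O(d)}$. We avoid this by removing several dimensions whenever the loss is large.

**Theorem 3.2** *For a suitable $s=s(d)$, a deterministic causal rule chooses good points $p_n$ for every nondecreasing sequence in $\mathcal U(\mathbb R^d)$, with*
$$\sum_{n=1}^N|p_n-p_{n-1}|\le c^d\,\Theta,\qquad\forall N .$$

*Proof* Put $J=1+\lfloor\log_2d\rfloor$, $M=(10d)^{2J+1}$ and $s=\gamma=M^{-J}$. Again we construct rules with length at most $\Lambda_k\Theta$, starting from $\Lambda_0=0$.

Divide each phase with $T_a>0$ into *blocks*. A block starting at time $i$ lasts as long as $\mu_n\le\mu_i+t$. During the block, put
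$$\tau=\mu_i+2t,\qquad L_n=\{u_n\le\tau\},\qquad Q_n=L_n+tB,\qquad h=3t .$$
Thus $t\le\tau-\mu_n\le2t$ and $5h\le T_n$. Every block begins with a new epoch.

(I) *The rule.* At the start of an epoch, apply Lemma 2.1(i) to the current set $Q$. Let $a_1\ge\dots\ge a_k$ be the semiaxes of $\mathcal E$, and put $\theta=t/(2ks)$. Then $ka_k\ge t$, and $a_1\ge\theta$ by Lemma 3.1. Let $J'=\min\{J,k\}$.

*Case A: some $j<J'$ satisfies $a_{j+1}\le\min\{\theta,a_j/M\}$.* Take the first such $j$. Let $F=G$ be the span of the first $j$ axes, and let $R=6ka_{j+1}$.

*Case B: there is no such $j$.* Put $j=J'$, so that $a_j\ge\theta M^{1-J}$. Let $F$ be the span of the first $j$ axes, $G=E$, and $R=h$.

Put $r=a_j/(5k)$. Since $M\ge480d^3$, in both cases
$$h\le R\le h/s,\qquad r\ge16dR .$$
Let $b$ be the centroid of $P=\Pi_GQ$. The epoch lasts, within the block, as long as
$$b+rB_F\subset\Pi_GQ_n. \tag{7}$$
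Take $H=b+F^\perp$, with $\psi=0$ in Case A and $\psi=|\cdot-b|$ in Case B.

If (7) fails, then $\Pi_GQ_n\subset\{x:v\cdot(x-b)\le r|\Pi_Fv|\}$ for some unit vector $v\in G$. The width of $P$ in direction $v$ is at least $2a_j|\Pi_Fv|$. Lemma 2.1(ii) and (iii) then give
$$\operatorname{vol}\Pi_GQ_n\le\Bigl(1-\frac1e+\frac1{10}\Bigr)\operatorname{vol}P\le\frac34\operatorname{vol}P. \tag{8}$$
In particular, (7) holds at the start of the epoch.

(II) *The hypotheses of Lemma 3.2.* Let $X=\{x\in L_n:|\Pi_{G\cap F^\perp}(x-b)|\le t\}$. By (7), $rB_F\subset\Pi_F(X-b)+tB_F$. Comparing support functions, we get
$$(r-t)B_F\subset\Pi_F(X-b).$$
In Case B, this gives (a) and (c), and (b) is clear.

In Case A, use a point $x_0\in L_n\cap H$ as the base point in Lemma 3.2. The set $\Pi_{F^\perp}L_n$ has diameter at most $R/3$, so (a) and (c) hold. Let $x\in H$ with $z=u_n(x)-\mu_n<\infty$, and let $x^*$ minimize $u_n$. By convexity, $x^*+(x-x^*)/(1+z/t)\in L_n$. Hence
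$$|x-x_0|\le(2+z/t)R/3\le(1+z/h)R,$$
which is (b).

In both cases, $\min w_n$ increases by at most $3t$ during the epoch, and $T(w_n)\le12t$. So the length inside the epoch is at most $15t\Lambda_{k-j}$.

(III) *The number of epochs.* For $1\le g\le k$, define
$$\Phi_g(n)=\log\max_{\dim G'=g}\operatorname{vol}_g\Pi_{G'}Q_n .$$
These quantities are nonincreasing in each block. We claim that, if an epoch with $\dim G=g$ ends because (7) fails, then $\Phi_g$ has decreased by at least $1/8$ since its start.

In Case B, this follows from (8). In Case A, put $P_n=\Pi_FQ_n$, and let $\dim G'=j$. The set $Q_n$ lies in a translate of $P_n+ka_{j+1}B$. Orthogonal projection does not increase the semiaxes of an ellipsoid, so $\Pi_{G'}P_n$ lies in a box with half-sides $ka_1,\dots,ka_j$. By Lemma 2.1(iv),
$$\operatorname{vol}_j\Pi_{G'}Q_n\le\operatorname{vol}_jP_n+(2k)^j\bigl((1+1/M)^j-1\bigr)a_1\cdots a_j .$$
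Since $\operatorname{vol}_jP\ge2^ja_1\cdots a_j/j!$, the last term is at most
$$2d^{2J+1}M^{-1}\operatorname{vol}_jP\le\tfrac18\operatorname{vol}_jP.$$
With (8), this shows that $\Phi_j$ decreases by at least $\log(8/7)>1/8$.

Let $\Delta$ be the increase of $\mu_n$ during the phase. There are at most $\Delta/t$ changes of block. At such a change, convexity places $Q_n$ in a homothetic copy of $Q_{n-1}$ with ratio $2+(\mu_n-\mu_{n-1})/t$. Hence the total increase of $\Phi_g$ in the phase is at most $2g\Delta/t$.

Each $Q_n$ contains a ball of radius $t$. By Lemma 3.1, it lies in a ball of radius $5T_a/s$. So the values of $\Phi_g$ lie in an interval of length $g\log(5/s^2)$. Counting also the last epoch of each block, the phase has at most
$$17g\bigl(\Delta/t+\log(5/s^2)\bigr)$$
epochs with $\dim G=g$. By Lemma 3.3 and $s\le10^{-3}$, the sum of $t$ over these epochs in all phases is at most $34g\Theta$.

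Using (2), we may therefore take
$$\Lambda_k=510\Bigl(\sum_{1\le j<J'}j\Lambda_{k-j}+k\Lambda_{k-J'}\Bigr)+W,\qquad W=255d^2/s^2 .$$
Either $J'=k$ and $\Lambda_{k-J'}=0$, or $k\le2^{J'}$. Thus $\Lambda_k\le510\sum_{j=1}^k2^j\Lambda_{k-j}+W$. Induction gives $\Lambda_k\le2W\cdot2500^k$. Finally, $\log W=O(\log^3(2d))=O(d)$. □

We now turn to the lower bound. Call $p$ *admissible* for a convex function $u$ on $\mathbb R^k$ if $\partial u(p)$ meets $[-\frac14,\frac14]^k$. A *strategy* presents a nondecreasing sequence of convex piecewise affine functions, with a bounded number of terms. Each function may depend on the points given as answers to the preceding ones.

We say that $L$ is *forced in dimension $k$* if some strategy leads from $\|\cdot\|_1$ to $\|\cdot\|_1+1$ so that every sequence of admissible answers has length at least $L$. Until the end of this section, lengths are measured in $\|\cdot\|_1$. The rescaling $u\mapsto\lambda u(\cdot/\lambda)$ preserves slopes and multiplies both the rise and the length by $\lambda$.

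Write the points of $\mathbb R\times\mathbb R^k$ as $(\xi,x)$. Call $(\xi,x)$ *partially admissible* for $U$ if $x$ is admissible for $U(\xi,\cdot)$. Admissible points are partially admissible. Put
$$\omega(\alpha,\beta)=\max\{\alpha+\beta/3,\ \beta+\alpha/3\}.$$

**Lemma 3.4** *Suppose that $L$ is forced in dimension $k$, and let $0<\kappa<L$ and $\Delta>0$. There is a strategy leading from $\max\{0,\Delta\xi\}+\|x\|_1$ to*
$$\max\{\alpha,\ \beta+\Delta\xi\}+\|x\|_1,$$
*where $\alpha,\beta\ge0$ depend on the answers and $\alpha+\beta=1$, such that partially admissible answers have length at least $\kappa\,\omega(\alpha,\beta)$.*

*Proof* Such a strategy can be translated in $\xi$, and a fixed convex piecewise affine function of $\xi$ can be added to all its terms. Neither operation affects partial admissibility.

(I) *Small $\Delta$.* Let $\varepsilon=1-\kappa/L$ and $\Delta\le\varepsilon/L$. Suppose that the answer to the initial function has $\xi\le0$. Present the functions
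$$U(\xi,x)=\max\{\varepsilon+w(x),\ \Delta\xi+\|x\|_1\},$$
where $w$ follows the $k$-dimensional strategy, rescaled to rise by $1-\varepsilon$.

If $\Delta\xi<\varepsilon$, then $U(\xi,\cdot)=\varepsilon+w$. So if all answers satisfy this inequality, their length is at least $(1-\varepsilon)L=\kappa$. If some answer violates it, then $\xi$ has moved by at least $\varepsilon/\Delta\ge L$, and we pass at once to the final function. The outcome is $(\alpha,\beta)=(1,0)$.

If the initial answer has $\xi>0$, we raise the other branch in the same way and obtain $(0,1)$.

(II) *From $2\Delta$ to $3\Delta$.* Assume the assertion for $2\Delta$ and $\kappa$. We prove it for $3\Delta$ and every $\kappa'<\kappa$. Starting from (I) with a constant closer to $L$, finitely many such steps prove the lemma.

Write $z=\Delta\xi$, and omit the summand $\|x\|_1$. Fix a large integer $n$. The strategy proceeds in rounds. Between rounds, the function is $\max\{y_0,y_3+3z\}$. We keep two counters $P$ and $Q$, and initially $y_0=y_3=P=Q=0$.

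If $P\le Q$, the round begins by inserting the line $y_2+2z$, where
$$y_2=(y_0+2y_3)/3+1. \tag{9}$$
The new function is
$$\max\{y_0,\,y_2+2z,\,y_3+3z\}=\max\{y_0,\,y_2+2z\}+\max\{0,\,z-y_2+y_3\}.$$
In the variable $z$, the kink of the first summand lies $3/2$ to the left of the kink of the second. Repeat the following two operations $n$ times.

1. Apply the assumed strategy to the first summand, with outcome $(\alpha,\beta)$. Its kink moves by at most $1/2$, so the resulting function is
$$\max\{y_0+\alpha,\ y_2+\beta+2z,\ y_3+\beta+3z\}.$$
2. Increase the old $y_0$ by $\alpha$ and the old $y_3$ by $\beta+\frac12(\beta-\alpha)_+$, and recompute $y_2$ from (9). Then $y_2$ increases by at least $\beta$, so this move does not lower the function. Add $(\beta-\alpha)_+$ to $P$.

Finish the round by adding $1$ to both $y_0$ and $y_3$. This hides the middle line.

If $P>Q$, perform the mirror image. It inserts the line $y_1+z$ with $y_1=(2y_0+y_3)/3+1$, and applies the assumed strategy to $\max\{y_1+z,y_3+3z\}$. Each repetition increases $y_0$ by $\alpha+\frac12(\alpha-\beta)_+$, increases $y_3$ by $\beta$, and adds $(\alpha-\beta)_+$ to $Q$.

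Throughout, $|P-Q|\le n$. Each round increases $y_0+y_3$ by an amount between $n$ and $2n$. Stop when this sum first reaches $n^2-2n$, and then raise $y_0$ so that it equals $n^2$. There have been at most $n$ rounds. Summing over all repetitions, we have
$$y_0=\sum\alpha+Q/2+O(n),\qquad y_3=\sum\beta+P/2+O(n).$$
Since $\omega(\alpha,\beta)=\alpha+\beta/3+\frac23(\beta-\alpha)_+$,
$$\sum\omega(\alpha,\beta)\ge\sum\Bigl(\alpha+\frac\beta3\Bigr)+\frac23P=y_0+\frac{y_3}3+\frac{P-Q}2+O(n).$$
The symmetric inequality also holds. Hence the length is at least $\kappa(\omega(y_0,y_3)-O(n))$. As $\omega(y_0,y_3)\ge2n^2/3$, rescaling by $n^{-2}$ completes the step for large $n$. □

**Theorem 3.3** *Every positive $L<(4/3)^{k-1}$ is forced in dimension $k$.*

*Proof* In dimension one, the functions $|x|$, $|x-\frac12|+\frac12$ and $|x|+1$ force length $1$. Suppose that $L$ is forced in dimension $k$, and let $0<\kappa<L$ and $\varepsilon\in(0,1)$.

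Apply Lemma 3.4 with $\Delta=2$, after adding $-\xi$. It leads from $|\xi|+\|x\|_1$ to $\max\{\alpha-\xi,\beta+\xi\}+\|x\|_1$. By symmetry, assume that $\alpha\ge\beta$. The length so far is at least $\kappa(\alpha+\beta/3)$.

Put $y=(2\alpha+\beta)/3+\varepsilon$, and present the functions
$$U(\xi,x)=\max\Bigl\{\alpha-\xi+\|x\|_1,\ \ \max\{y-\xi/3,\ \beta+\xi\}+w(x)\Bigr\}.$$
Here $w$ follows the $k$-dimensional strategy, rescaled to rise by $(\alpha-\beta)/3$. This stage is omitted if $\alpha=\beta$.

Suppose that the first term attains the maximum at $(\xi,x)$. Since $w\ge\|\cdot\|_1$, we have $\alpha-\xi\ge y-\xi/3$. Hence $\xi<(\alpha-\beta)/2$, and so $y-\xi/3>\beta+\xi$. Every subgradient at this point then has first coordinate at most $-1/3$, and the point is not admissible.

Thus $U$ coincides with the second term near each admissible answer, and $x$ is admissible for $w$. This stage adds a length of at least $L(\alpha-\beta)/3$.

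Finally, present $|\xi|+\|x\|_1+\alpha+\varepsilon$, which dominates the preceding function. The total length is at least $4\kappa\alpha/3$, and the rise is $\alpha+\varepsilon$. Since $\alpha\ge1/2$, their ratio is at least $4\kappa/(3+6\varepsilon)$.

Repeat this procedure at a small scale $\lambda$ until the total rise lies in $[1-2\lambda,1]$, and then complete the rise to $1$. By the choice of $\kappa$, $\varepsilon$ and $\lambda$, every positive number below $4L/3$ is forced in dimension $k+1$. □

## 4 Causal Hadamard well-posedness properties of vector optimization problems

For an arbitrary sequence $\{A_n\}\subset\mathcal A$, define
$$\delta_n=\min\{\delta\ge0:A_n+\delta q\subset A_{n-1}\},$$
$$V_N=D(A_0)+\operatorname{val}A_N-\operatorname{val}A_0+2\sum_{n=1}^N\delta_n .$$
For a decreasing sequence, all $\delta_n$ vanish.

**Theorem 4.1** *There are a deterministic and a randomized causal rule which choose $y_n\in\operatorname{PMin}A_n$ for every sequence $\{A_n\}\subset\mathcal A$. For all $N$, they satisfy, respectively,*

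(i) $\displaystyle\sum_{n=1}^N|y_n-y_{n-1}|\le c^m\,\eta^{-1}V_N$;

(ii) $\displaystyle\mathbb E\sum_{n=1}^N|y_n-y_{n-1}|\le c\,m^{10}\,\eta^{-1}V_N$.

*Proof* First let the sequence be decreasing. Put $\varepsilon=\eta/(2d)$ and
$$u_n(x)=\varepsilon^{-1}\inf\{\tau:x+\tau\ell\in A_n\},\qquad x\in\ell^\perp .$$
These functions are proper, lower semicontinuous, convex and nondecreasing in $n$. Finite infima are attained, and $\mu_n=\operatorname{val}A_n/\varepsilon$.

Write $A_n=K+C$. If $x+\varepsilon u_n(x)\ell=a+a'$ with $a\in K$ and $a'\in C$, then (1) gives $u_n(x)-\mu_n\ge4d|a'|$. It follows that $u_n\in\mathcal U(\ell^\perp)$ and $T(u_n)\le\operatorname{diam}K$. Hence $\Theta\le2d\eta^{-1}V_N$.

Choose $p_n$ by Theorem 3.2 or Theorem 3.1. Put $\tau_n=\varepsilon u_n(p_n)$ and $y_n=p_n+\tau_n\ell\in A_n$. The function $\varepsilon u_n$ has a subgradient of norm at most $\eta$ at $p_n$. So every $a=x+\tau\ell\in A_n$ satisfies
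$$\ell\cdot(a-y_n)=\tau-\tau_n\ge-\eta|x-p_n|\ge-\eta|a-y_n|. \tag{10}$$
Thus $y_n\in\operatorname{PMin}A_n$.

Since $y_n\in A_{n-1}$, (10) also gives $\tau_n-\tau_{n-1}\ge-\eta|p_n-p_{n-1}|$. Moreover, $\tau_N-\tau_0\le\varepsilon(\mu_N-\mu_0+T_N)\le3\varepsilon\Theta$. Therefore
$$\sum_{n=1}^N|y_n-y_{n-1}|\le(1+2\eta)\sum_{n=1}^N|p_n-p_{n-1}|+3\varepsilon\Theta,$$
and both bounds follow.

In general, apply the rule to the decreasing sets $A_n+(\delta_1+\dots+\delta_n)q$, and translate the chosen points back. This is causal. It increases the final value by at most $\sum\delta_n$, and adds at most $\sum\delta_n$ to the length. □

**Theorem 4.2** *Let $q+\rho B\subset C$ with $0<\rho\le1$. In orthonormal coordinates on $q^\perp$, let $S=\{x\in q^\perp:\|x\|_1\le2\}$. For every deterministic causal rule choosing weakly efficient solutions $x_n$, there are $C$-convex piecewise affine maps $f_0\le f_1\le\dots\le f_N$ on $S$, with $|f_n|\le14/\rho$, such that*
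$$\sum_{n=1}^N|f_n(x_n)-f_{n-1}(x_{n-1})|\ \ge\ \sum_{n=1}^N|x_n-x_{n-1}|\ \ge\ \frac{(4/3)^{m-2}}{2\sqrt m}.$$

*Proof* Use the strategy of Theorem 3.3 in dimension $d$, with $L=\frac12(4/3)^{d-1}$. When it presents $u_n$, give the rule the map
$$f_n(x)=x+\frac4\rho u_n(x)\,q .$$
Since $0\le u_n\le3$ on $S$, these maps have the stated properties.

By separation, a weakly efficient solution $x_n$ minimizes $\ell'\cdot f_n$ on $S$, for some $\ell'$ that is nonnegative on $C$ and satisfies $\ell'\cdot q=1$. Then $|\ell'|\le1/\rho$. So $x_n$ minimizes $u_n(x)-\zeta\cdot x$ on $S$, for some $\zeta\in q^\perp$ with $|\zeta|\le1/4$.

This function is at most $1$ at the origin and exceeds $3/2$ outside $S$. Hence $x_n$ is a global minimizer, and is admissible for $u_n$. As the rule is deterministic, the interaction produces one fixed sequence. Comparing $\|\cdot\|_1$ with $|\cdot|$ gives the second inequality, and projecting onto $q^\perp$ gives the first. □

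**Corollary 4.1** *Let $C=\mathbb R^m_+$. Consider causal rules that choose an efficient point from each member of a decreasing sequence of nonempty compact convex subsets of $B$. Let $L_{\rm det}(m)$ be the optimal worst-case length for deterministic rules, and $L_{\rm rand}(m)$ the optimal worst-case expected length for randomized rules. Then*
$$\frac{(4/3)^{m-2}}{28m}\le L_{\rm det}(m)\le c^m,\qquad\sqrt{m-1}\le L_{\rm rand}(m)\le c\,m^{21/2}.$$

*Proof* For the upper bounds, add $C$ to each set and apply Theorem 4.1, with $V_N\le4$ and $\eta^{-1}=2\sqrt m$.

For the deterministic lower bound, take $\rho=1/\sqrt m$ in the preceding proof. The polytopes
$$\{x+\tau q:\ x\in S,\ 4u_n(x)/\rho\le\tau\le12/\rho\}$$
decrease and lie in $14\sqrt m\,B$. Their efficient points are the efficient values of $(S,f_n)$. Rescaling gives the bound.

For the randomized lower bound, we use the cube example from convex body chasing [9]. Start with $[-d^{-1/2},d^{-1/2}]^d\subset\ell^\perp$. At step $n\le d$, fix the $n$-th coordinate at one of its two extreme values, by a fair coin. Every step has expected length at least $d^{-1/2}$. So some fixed sequence has expected length at least $\sqrt d$. □

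Finally, we return to Γ_C-convergence.

**Theorem 4.3** *Let $S$ be compact and convex. Consider the class of sequences $f_n\xrightarrow{\Gamma_C}f$ for which every $(S,f_n)$ is a regular convex problem and*
$$f_n\ge f_{n-1}-\varepsilon_nq\quad\text{on }S,\qquad\text{for some }\varepsilon_n\ge0\text{ with }\sum_n\varepsilon_n<\infty .$$
*This class is causally Hadamard well-posed. The chosen values and their limit are properly efficient, and the length satisfies Theorem 4.1(i). The randomized rule has properties (i)–(iii) of Definition 2.3 almost surely, and satisfies Theorem 4.1(ii).*

*Proof* Apply Theorem 4.1 to $A_n=f_n(S)+C$. Since $y_n\in\operatorname{PMin}A_n\subset f_n(S)$, we can choose an efficient solution $x_n$ with $f_n(x_n)=y_n$.

We have $\delta_n\le\varepsilon_n$. By Definition 2.1(i), for all $x\in S$ and $\varepsilon>0$,
$$f(x)+\varepsilon q\in A_n\quad\text{for all large }n. \tag{11}$$
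In particular, $\operatorname{val}A_n$ is bounded above, and $\sup_NV_N<\infty$. So $\{y_n\}$ has finite length (almost surely, in the randomized case) and converges to some $\bar y$.

Insert (11) in the definition of $\operatorname{PMin}A_n$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\ell\cdot(f(x)-\bar y)+\eta|f(x)-\bar y|\ge0,\qquad\forall x\in S. \tag{12}$$
Let $\bar x$ be a cluster point of $\{x_n\}$. Definition 2.1(ii) gives $\bar y-f(\bar x)\in C$. By (1) and (12) with $x=\bar x$, this vector is zero. Now (12) shows that $f(\bar x)=\bar y$ is properly efficient. □

**Remark 4.1** (a) Theorem 4.2 of [14] applies to all choices of efficient solutions, without convexity, and concludes that cluster points are efficient up to every positive tolerance. Under the hypotheses of Theorem 4.3, a causal choice gives exact efficiency and finite length. No upper semicontinuity of $f$ is required.

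(b) Theorem 4.1 involves only upper images. It therefore also covers varying feasible sets, including cutting-plane relaxations. Its bounds concern objective values, and it makes no claim about computing time.

(c) In Theorem 4.1(ii), the sequence must be fixed in advance. If the approximations may react to the points actually chosen, then the strategy of Theorem 3.3 forces exponential length for randomized rules too.

(d) Corollary 4.1 determines the type of growth in both cases. The optimal base of the exponential and the optimal degree of the polynomial remain open.
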